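# Repeated Inverse Reinforcement Learning without Adaptivity: a Four-Fifths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated Inverse Reinforcement Learning, an agent that designs tasks one at a time can identify a human's reward to accuracy $\epsilon$ from $O(\log(1/\epsilon))$ demonstrations, whatever the number $n$ of states. We ask how the cost depends on $n$ when all tasks must be fixed in advance. Threshold questions require order $1/\epsilon$ tasks for every $n$. We show that with two steps of planning, $\tilde O(\epsilon^{-4/5}+\epsilon^{-1}n^{-1/4})$ tasks suffice, so a larger state space makes identification easier. This rate is optimal up to logarithms among all episodic tasks, and among all tasks when the discount factor is below $|\mathcal A|^{-1/2}$. For arbitrary tasks and any fixed discount factor, we prove that $\tilde\Omega(\epsilon^{-2/3})$ tasks are necessary for every $n$.

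## 1 Introduction

Inverse Reinforcement Learning (IRL) infers a human's reward function from optimal behavior [Ng and Russell, 2000]. Behavior in a single task does not determine the reward. Amin, Jiang and Singh [2017] therefore let the agent observe the same human in many tasks, each of which adds a known task reward to the human's intrinsic reward. When the agent chooses the tasks, it can run a binary search in every state at once. The number of demonstrations is then $O(\log(1/\epsilon))$, with no dependence on the number of states.

Binary search needs each answer before it can pose the next question. This is not always possible. For example, a manufacturer may want to build one set of driving scenarios and present it unchanged to every customer. The obvious substitute for binary search is to try every threshold on a grid, which takes $O(1/\epsilon)$ tasks. This count is also independent of the number of states, for a simple reason: each additional state brings one more decision per task and one more unknown.

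We ask whether that balance is real. A decision in an MDP is more than a threshold question, because it depends on the decisions that follow it. The agent could use spare states to make the human's own planning compute a more informative question. However, every state it uses for this purpose has an unknown reward of its own, which disturbs the computation. We find that the exchange is profitable, and we determine by how much.

Our contributions, for a fixed discount factor and action set, are the following:

1. A non-adaptive algorithm that uses $\tilde O(\epsilon^{-4/5}+\epsilon^{-1}n^{-1/4})$ tasks, each involving only two steps of planning.
2. A matching lower bound for episodic tasks of any depth, and for arbitrary tasks when $\gamma<|\mathcal A|^{-1/2}$.
3. A lower bound of $\tilde\Omega(\epsilon^{-2/3})$ with no restriction on the tasks or on $n$.
4. A lower bound of $\tilde\Omega(1/\epsilon)$ when every action has a bounded number of outcomes, which shows that the large lotteries in our algorithm are necessary.

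## 2 Markov Decision Processes (MDPs)

An MDP has a state space $\mathcal S$ of size $n$, an action space $\mathcal A$, an initial distribution $\mu$, next-state distributions $P_{s,a}\in\mathbb R^n$, a reward $Y\in\mathbb R^n$, and a discount factor $\gamma$. We write $\delta=1-\gamma$. Reward is received on entering a state, and values are normalized by $\delta$. The value of a policy $\pi$ is $Y^\top\eta^\pi$, where
$$\eta^\pi(s)=\delta\sum_{t\ge1}\gamma^{t-1}\Pr(s_t=s\mid s_0\sim\mu;\pi)$$
is its state occupancy.

We work with the optimal value $W(s)$ of *entering* $s$. It is the unique solution of
$$W(s)=\delta Y(s)+\gamma\max_a P_{s,a}^\top W. \tag{1}$$
An action is optimal in $s$ exactly when it attains this maximum. If $P^\pi$ is the transition matrix of $\pi$, then in every coordinate
$$W=\max_\pi J^\pi Y,\qquad J^\pi=\delta(I-\gamma P^\pi)^{-1}. \tag{2}$$
Each $J^\pi$ is an invertible row-stochastic matrix. In particular, every $W(s)$ is a convex function of $Y$.

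A state is *absorbing* if all its actions are self-loops. For such a state, $W(s)=Y(s)$.

## 3 Problem setup

We use the model of Amin, Jiang and Singh [2017]. The human has an unknown reward
$$\theta_\star\in\Theta_0=\{\theta\in[-1,1]^n:\theta(s_{\rm ref})=0\},$$
where $s_{\rm ref}$ is a reference state. A task specifies $\mu$, $P$ and a task reward $R\in\mathbb R^n$. All tasks share $\mathcal S$, $\mathcal A$ and $\gamma$. A demonstration reveals the occupancy of an optimal policy for $Y=\theta_\star+R$, with ties broken by an arbitrary fixed rule.

**Definition 1.** A *battery* of size $N$ is a possibly random list of $N$ tasks, all chosen before any demonstration is seen, together with a rule for computing an estimate $\hat\theta$ from the demonstrations. It has *accuracy* $\epsilon$ if, for every $\theta_\star\in\Theta_0$, we have $\|\hat\theta-\theta_\star\|_\infty\le\epsilon$ with probability at least $9/10$.

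**Definition 2.** A task is *episodic* if its states can be ordered so that every non-absorbing state leads only to earlier states. Its *depth* is the largest possible number of steps before absorption. A task has *branching* $b$ if every $P_{s,a}$ is supported on at most $b$ states.

Different tasks in a battery may use different orderings and different absorbing states.

Throughout, $n\ge3$ and $0<\epsilon\le1/2$. We regard $\gamma\in(0,1)$, $|\mathcal A|\ge2$ and, where it appears, $b$ as fixed. The constants $c,C>0$ depend only on these and may change from line to line. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(n/\epsilon)$.

Our algorithms use two distinct actions, with any others being copies, and a uniform $\mu$. Any policy with the demonstrated occupancy then has optimal value from every state. We may therefore assume that the agent sees an optimal action in each state.

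## 4 The challenge of fixing the tasks in advance

In a task of depth one, each decision compares a known linear function of $\theta_\star$ with a threshold. A counting argument that is standard in quantization [Thao and Vetterli, 1996; Jacques et al., 2013] shows that such questions cannot beat the grid.

**Proposition 1.** *The smallest battery of depth-one tasks with accuracy $\epsilon$ has size $\Theta(1/\epsilon)$.*

*Proof.* To measure a state $x$, make $x$ and $s_{\rm ref}$ absorbing, let another state choose between them, and sweep $R(x)$ over a grid of mesh $\epsilon$. One task measures $\lfloor(n-1)/2\rfloor$ states at once, so three sweeps suffice.

Conversely, $N$ tasks define at most $Nn|\mathcal A|^2$ hyperplanes in a space of dimension $n-1$. These cut out at most $(CN)^{n-1}$ regions, and the demonstrations are constant on each region. For uniformly random $\theta_\star$, a fixed estimate is accurate with probability at most $\epsilon^{n-1}$. Hence $(CN\epsilon)^{n-1}\ge9/10$. ∎

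To do better, a single decision must change many times as $\theta_\star(x)$ increases. By (2), each decision compares two convex functions of $\theta_\star(x)$ with bounded slopes. Their difference can be a zigzag with $K$ pieces, whose height is then of order $K^{-2}$. The unknown rewards of the intermediate states would swamp a signal this small.

Averaging over $m$ randomly chosen intermediate states reduces that disturbance to about $m^{-1/2}$, so we need $m\approx K^4$. Another $m$ states can then compare the zigzag with $m$ different thresholds. This measures one coordinate to accuracy $1/(Km)\approx m^{-5/4}$ using $O(m)$ states. Measuring all coordinates takes $O(m)$ tasks, and setting $m^{-5/4}=\epsilon$ gives the exponent $4/5$.

## 5 Two steps of planning beat the grid

**Theorem 1.** *There is a battery with accuracy $\epsilon$ and size*
$$O\Big(\big(\epsilon^{-4/5}+\epsilon^{-1}n^{-1/4}\big)\log^2(n/\epsilon)\Big).$$
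*Its tasks are episodic, have depth at most two, and satisfy $\|R\|_\infty\le9$.*

### 5.1 Measuring one state

Fix an even integer $K\ge16/\gamma$ and a multiple $m$ of $K$. A *gadget* for a target state $x$ consists of $x$, a state $h$, two groups $A,B$ of $m$ *gates* each, and $m$ *readers*. All gadgets share $s_{\rm ref}$. For a vector $v$, we write $v(A)$ for its average over $A$, and we put $\xi(v)=v(A)-v(B)$.

**Absorbing states.** The states $s_{\rm ref},x,h$ are absorbing, with task rewards $0,1,9$. Gates and readers have task reward $0$. Define
$$\lambda=W(h)=\theta_\star(h)+9\in[8,10],\qquad u=\frac{W(x)}{\lambda}=\frac{\theta_\star(x)+1}{\lambda}\in[0,\tfrac14].$$

**Gates.** At a gate $s$ with threshold $t\in[0,1]$, the first action moves to $x$. The second moves to $h$ with probability $t$, and otherwise to $s_{\rm ref}$. The human's choice compares $u$ with $t$, and
$$W(s)=\delta\theta_\star(s)+\gamma\lambda\max(u,t).$$

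The thresholds are $j/K$ for $0\le j\le K$. Those with even $j$ belong to $A$, and those with odd $j$ belong to $B$. Each threshold is used by $2m/K$ gates, except that $0$ and $1$ are each used by $m/K$ gates.

Let $z(u)\in[0,1/K]$ be the distance from $u$ to the nearest even multiple of $1/K$. The average of $\max(u,t)$ over $A$, minus its average over $B$, equals $z(u)/K$. Indeed, both functions vanish at $0$, and both have slope $(-1)^j/K$ on $(j/K,(j+1)/K)$. Therefore
$$r:=\frac{W(A)-W(B)}{\lambda}=\frac{\gamma}{K}z(u)+\frac{\delta}{\lambda}\xi(\theta_\star). \tag{3}$$

**Readers.** A reader with threshold $p\in[-\frac12,\frac12]$ has the following transition probabilities.

| | uniform state of $A$ | uniform state of $B$ | $h$ | $s_{\rm ref}$ |
|---|---|---|---|---|
| first action | $1/2$ | $0$ | $1/4$ | $1/4$ |
| second action | $0$ | $1/2$ | $1/4+p/2$ | $1/4-p/2$ |

The two action values differ by $\lambda(r-p)/2$, so the human's choice compares $r$ with $p$. We use the $M$ thresholds
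$$p_i=-\frac{2}{K^2}+\frac{4i}{K^2M},\qquad i=1,\dots,M.$$
They are spread over $\lceil M/m\rceil$ tasks that are otherwise identical.

**Decoding.** The gates place $u$ in a known interval $[j/K,(j+1)/K]$. Hence $u=u_0+\varsigma z(u)$ for a known sign $\varsigma$ and a known $u_0\in[0,\frac14+\frac1K]$. Let $\hat r$ be the largest threshold at which a reader takes its first action, or $-2/K^2$ if there is none.

Equation (3) still involves the unknown rewards of the other states. Given a current estimate $\theta$ of those rewards, we set
$$\theta^+(x)=-1+(\theta(h)+9)\Big(u_0+\frac{\varsigma K\hat r}{\gamma}\Big)-\frac{\varsigma K\delta}{\gamma}\,\xi(\theta). \tag{4}$$

**Lemma 1.** *Let $\Delta=\|\theta-\theta_\star\|_\infty$. If $|\xi(\theta_\star)|\le K^{-2}$ and $|\xi(\theta-\theta_\star)|\le K^{-2}\Delta$, then*
$$|\theta^+(x)-\theta_\star(x)|\le\frac{\Delta}{2}+\frac{40}{\gamma KM}.$$

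*Proof.* By (3), $|r|\le2/K^2$. Hence $|\hat r-r|\le4/(K^2M)$. Equation (3) also shows that the right side of (4) equals $\theta_\star(x)$ when $\theta$ and $\hat r$ are replaced by $\theta_\star$ and $r$. Subtracting, and using $|\hat r|\le2/K^2$, we get
$$|\theta^+(x)-\theta_\star(x)|\le\Big(\frac14+\frac1K+\frac{2}{\gamma K}\Big)\Delta+\frac{\Delta}{\gamma K}+\frac{10K}{\gamma}\cdot\frac{4}{K^2M}.$$
The total coefficient of $\Delta$ is at most $\frac14+\frac4{\gamma K}\le\frac12$. ∎

### 5.2 Measuring all states

Algorithm 1 packs many gadgets into each task and applies (4) repeatedly. Only the decoding is sequential. Every task is fixed before the human acts.

> **Algorithm 1** Non-adaptive identification
>
> **Input:** $K,m,M,L$, with $4m<n$.
>
> 1. Split $\mathcal S\setminus\{s_{\rm ref}\}$ into at most $8m$ classes, each of size at most $\lfloor(n-1)/(4m)\rfloor$.
> 2. For each stage $i=1,\dots,L$ and each class, build disjoint gadgets for all targets in the class. Fill the other roles with states from outside the class, excluding $s_{\rm ref}$, taken in a fresh uniformly random order. Make unused states absorbing. Add the resulting $\lceil M/m\rceil$ tasks to the battery.
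> 3. Collect all demonstrations.
> 4. Set $\theta_0=0$. For $i=1,\dots,L$, compute $\theta_i=\theta_{i-1}^+$ by (4) from the gadgets of stage $i$, keeping $\theta_i(s_{\rm ref})=0$. Output $\theta_L$.

*Proof of Theorem 1.* Let $L=\lceil\log_2(2/\epsilon)\rceil$ and $\ell=\lceil8\log(80nL)\rceil$. Let $K\ge0$ be the largest even integer with $K\le\epsilon^{-1/5}$ and $4K^4\ell<n$. If $K<16/\gamma$, then $\epsilon\ge c$ or $n\le C\ell$, and the grid of Proposition 1 meets the claimed bound.

Otherwise, run Algorithm 1 with $m=K^4\ell$ and $M=\lceil160/(\gamma K\epsilon)\rceil$. The gadgets fit because each uses $3m+2\le4m$ states. The number of tasks is at most $8L(M+m)$. Since $m\le\ell\epsilon^{-4/5}$ and $1/K\le C(\epsilon^{1/5}+(\ell/n)^{1/4})$, this is within the claimed bound.

In any gadget, $A$ and $B$ are each a uniformly random $m$-subset of the same pool. Hoeffding's inequality holds for sampling without replacement [Hoeffding, 1963]. Applying it to both groups gives, for every fixed $v$,
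$$\Pr\big(|\xi(v)|>K^{-2}\|v\|_\infty\big)\le4e^{-m/(8K^4)}\le\frac1{20nL}.$$
The vector $\theta_{i-1}-\theta_\star$ is independent of the random choices of stage $i$. We may thus apply this bound to it and to $\theta_\star$, in each of the fewer than $nL$ gadgets.

With probability at least $9/10$, Lemma 1 applies every time. Then
$$\|\theta_i-\theta_\star\|_\infty\le\tfrac12\|\theta_{i-1}-\theta_\star\|_\infty+\epsilon/4,$$
and the final error is at most $2^{-L}+\epsilon/2\le\epsilon$. ∎

## 6 Lower bound

A second step of planning lowered the exponent from $1$ to $4/5$. One might expect more steps to lower it further, or expect a gain from sharing gates among targets. The next theorem rules out both for episodic tasks.

**Theorem 2.** *Every battery with accuracy $\epsilon$ has size*
$$N\ \ge\ c\,\frac{\epsilon^{-1/(1+\beta)}+\epsilon^{-1}n^{-\beta}}{\log^3(n/\epsilon)},$$
*where one may take*

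- *(a) $\beta=1/2$ in all cases;*
- *(b) $\beta=1/4$ if all its tasks are episodic, or if $\gamma^2|\mathcal A|<1$;*
- *(c) $\beta=0$ if all its tasks have branching $b$.*

Under either condition in (b), Theorems 1 and 2 show that the optimal size is
$$\tilde\Theta\big(\epsilon^{-4/5}+\epsilon^{-1}n^{-1/4}\big).$$
Additional states help until $n\approx\epsilon^{-4/5}$, and give no further polynomial gain. The lower bound allows unbounded task rewards.

### 6.1 Rewards that produce the same demonstration

Fix a task, and let the reward be $Y=g+R$ with $g\sim\mathcal N(0,I_n)$. A *comparison* is a nonzero vector of the form $P_{s,a}-P_{s,a'}$, rescaled to have $\ell_1$ norm one. List the comparisons as $w_1,w_2,\dots$. There are at most $n|\mathcal A|^2$ of them.

Call $g$ *regular* if it avoids the finitely many hyperplanes $w_j^\top J^\pi(g+R)=0$. Almost every $g$ is regular. At a regular $g$, all optimal policies have the same transition matrix, and we write $J$ for their common $J^\pi$. Define
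$$f_j=w_j^\top W(g),\qquad a_j=\frac{J^\top w_j}{f_j},\qquad H=\sum_ja_ja_j^\top.$$
Since $J$ is stochastic, $a_j^\top\mathbf 1=0$ and $\|a_j\|_2\le1/|f_j|$.

Suppose that $|a_j^\top x|<1$ for all $j$. Then every comparison has the same sign at $W(g)+Jx$ as at $W(g)$, so $W(g)+Jx$ solves (1) for the reward $g+x+R$. Thus $W$ is affine near $g$ with Jacobian $J$, and
$$\max_j|a_j^\top x|<1\quad\Longrightarrow\quad g+x\text{ and }g\text{ produce the same demonstration.} \tag{5}$$

The matrix $H$ is the Hessian of the logarithmic barrier of these constraints. The quantity $\log\det(I+\sigma^2H)$ roughly counts the directions in which the demonstration confines $g$ to within $\sigma$. Our main estimate shows that such directions are few. Put
$$\phi(\sigma)=\min\{\sigma^{1/(1+\beta)},\ \sigma n^\beta\}.$$

**Proposition 2.** *In each case of Theorem 2, every task and every $\sigma\in(0,1]$ satisfy*
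$$\mathbb E\log\det(I+\sigma^2H)\le C_0\,n\,\phi(\sigma)\log^2(n/\sigma).$$

We first deduce the theorem, and then prove the proposition in Section 6.2.

*Proof of Theorem 2.* Let $\sigma=C_1\epsilon\log(n/\epsilon)$ for a large constant $C_1$. We may assume that $N\le1/\epsilon$ and $\sigma\le1$, since otherwise the claim holds for small enough $c$. As $\phi(\sigma)\le(\sigma/\epsilon)\phi(\epsilon)$, it suffices to derive a contradiction from
$$C_0N\phi(\sigma)\log^2(n/\sigma)\le1. \tag{6}$$

Draw $\theta_\star=\rho\,(g-g(s_{\rm ref})\mathbf 1)$, where $\rho^{-1}=2\sqrt{2\log(20n)}$. This lies in $\Theta_0$ with probability at least $0.9$. We can therefore fix the battery's randomness so that it succeeds with probability at least $0.8$ over $g$. The rewards $\theta_\star+R$ and $g+R/\rho$ have the same optimal policies, so Proposition 2 applies to each task.

Let $\bar H$ be the sum of the matrices $H$ of the $N$ tasks. For positive semidefinite $X$ and $X'$,
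$$\log\det(I+X+X')\le\log\det(I+X)+\log\det(I+X'). \tag{7}$$
Hence (6) gives $\mathbb E\log\det(I+\sigma^2\bar H)\le n$. Call $g$ *typical* if it is regular for all tasks and
$$\log\det(I+\sigma^2\bar H)\le10n,\qquad\|g\|_2^2\le10n.$$
By Markov's inequality, $g$ is typical with probability at least $0.8$.

The demonstrations depend only on the projection of $g$ onto $\mathbf 1^\perp$, which has dimension $d=n-1$. Partition this space into *cells* according to the list of demonstrations. We claim that the cell of a typical $g$ is large.

Let $\tau^2=2\log(8Nn|\mathcal A|^2)$. Let $x$ be a centered Gaussian vector in $\mathbf 1^\perp$ whose covariance is $\tau^{-2}(\sigma^{-2}I+\bar H)^{-1}$ restricted to that space. For every comparison of every task, $a_j^\top x$ has variance at most $\tau^{-2}$. So with probability at least $1/2$, all $|a_j^\top x|$ are below $1$ and $\|x\|_2^2\le4n$.

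Dividing this probability by the maximum density of $x$ shows that the set of such $x$ has volume at least $(\sigma/\tau)^de^{-5n}$. By (5), its translate by the projection of $g$ lies in the cell of $g$. The standard Gaussian density on this translate is at least $e^{-Cn}$. Therefore the cell has probability at least $(\sigma/(C\tau))^d$.

It follows that the typical points occupy at most $(C\tau/\sigma)^d$ cells. The estimate is constant on each cell. Conditioning on $g(s_{\rm ref})$ shows that any fixed estimate is accurate with probability at most $(2\epsilon/\rho)^d$. The success probability is thus at most
$$0.2+\Big(\frac{C\tau\epsilon}{\rho\sigma}\Big)^d.$$
Since $\tau/\rho\le C\log(n/\epsilon)$, this is below $0.8$ when $C_1$ is large, a contradiction. ∎

### 6.2 Simultaneous near-ties

The matrix $H$ is large in $k$ directions only when $k$ comparisons are nearly tied, relative to how fast they change. For a $k\times n$ matrix $U$ of rank $k$, define
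$$F=UW(g),\qquad G=\det(UJJ^\top U^\top)^{1/2}.$$
Thus $G$ is the $k$-dimensional Jacobian of the map $g\mapsto F$. The following lemma is proved in Appendix B.

**Lemma 2.** *Let the rows of $U$ be $k$ linearly independent comparisons, let $\Omega\subset\mathbb R^k$ be open, and let $q\ge\log n$. In each case of Theorem 2, if $\Pr(F\in\Omega)>e^{-kq}$, then*
$$\mathbb E\big[G\,\mathbb I(F\in\Omega)\big]\le\big(Cq\,(n/k)^\beta\big)^k\operatorname{vol}(\Omega).$$

*Proof of Proposition 2.* Let $q=\lceil2\log_2(n^2/\sigma)\rceil$. We split the sum defining $H$ into three parts according to $|f_j|$. By (7), the parts can be bounded separately.

Terms with $|f_j|\ge1$ have $\|a_j\|_2\le1$, so together they contribute at most $Cn\sigma^2$.

Next consider terms with $|f_j|<2^{-q}$. We show after Lemma 3 below that each $f_j$ has density at most $Cn^2$. The expected contribution of these terms is therefore at most
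$$Cn^3\int_0^{2^{-q}}\log(1+t^{-2})\,dt\le Cn^32^{-q/2}\le Cn\sigma.$$
Both bounds are acceptable because $\sigma\le\phi(\sigma)$.

Let $H'$ be the sum of the remaining terms. For a set $S$ of comparisons, write $F_S$ and $G_S$ for the quantities $F$ and $G$ defined by those rows. Put $G_S=0$ if the rows are dependent, and $G_\emptyset=1$. The Cauchy–Binet formula and subadditivity of the square root give
$$\det(I+\sigma^2H')^{1/2}\le\sum_S\sigma^{|S|}\frac{G_S}{\prod_{j\in S}|f_j|}\,\mathbb I\big(2^{-q}\le|f_j|<1\text{ for all }j\in S\big).$$

Fix an independent set $S$ of size $k$. Split its event into $q^k$ dyadic pieces of the form $\{r_j/2\le|f_j|<r_j\text{ for all }j\in S\}$. For one piece, let $\Omega=\prod_{j\in S}(-r_j,r_j)$. On this piece, $1/\prod_j|f_j|\le4^k/\operatorname{vol}(\Omega)$. There are two cases.

- If $\Pr(F_S\in\Omega)>e^{-kq}$, Lemma 2 bounds the expectation of $G_S/\prod_j|f_j|$ over the piece by $(Cq(n/k)^\beta)^k$.
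- Otherwise, that expectation is at most $2^{kq}e^{-kq}\le1$, because $G_S\le1$ by Hadamard's inequality.

There are at most $(Cn/k)^k$ sets of size $k$. Setting $y=n(Cq^2\sigma)^{1/(1+\beta)}$, we obtain
$$\mathbb E\det(I+\sigma^2H')^{1/2}\le1+\sum_{k\ge1}\Big(\frac yk\Big)^{k(1+\beta)}\le\sum_{k\ge0}\Big(\frac{y^k}{k!}\Big)^{1+\beta}\le\min\big\{e^{(1+\beta)y},\,e^{y^{1+\beta}}\big\}.$$
Jensen's inequality now gives
$$\mathbb E\log\det(I+\sigma^2H')\le4\min\{y,y^{1+\beta}\}\le Cnq^2\phi(\sigma).\qquad∎$$

### 6.3 The role of convexity

The main ingredient of Lemma 2 is an inequality that holds in every MDP. It extends to $k$ dimensions the fact that a zigzag made from convex functions of bounded slope cannot cross a level both often and steeply. Write $U_i$ for the $i$-th column of $U$.

**Lemma 3.** *For every task, every $U$ of rank $k$, and every open $\Omega\subset\mathbb R^k$,*
$$\mathbb E\big[G^2\,\mathbb I(F\in\Omega)\big]\le\Big(\frac{C\log n}{k}\sum_i\|U_i\|_2\Big)^k\operatorname{vol}(\Omega).$$

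*Proof.* We build a convex function of $g$ whose curvature records the near-ties, and then bound that curvature by a change of variables.

Let $\alpha=\sqrt{2\log(4n)}$ and $b_i=\alpha\|U_i\|_2$. Consider the convex body
$$Z=\{z\in\mathbb R^k:|U_i^\top z|\le b_i\text{ for all }i\}.$$
By a union bound, its standard Gaussian measure is at least $1/2$. Hence $\operatorname{vol}(Z)\ge1$.

Put $\Psi(u)=\log\int_Ze^{u^\top z}dz$. For any convex body $Z$, this function is smooth and strictly convex, and its gradient is a diffeomorphism from $\mathbb R^k$ onto the interior of $Z$ [Brown, 1986, Chapter 3]. So $\psi=\det\nabla^2\Psi$ has integral $\operatorname{vol}(Z)$.

For $v\in\mathbb R^k$ and $h>0$, define
$$\Phi(g)=h\,\Psi\Big(\frac{UW(g)-v}{h}\Big)+\sum_ib_iW_i(g).$$
As a function of $W$, this is convex, and its $i$-th partial derivative lies in $[0,2b_i]$. Each $W_i$ is convex in $g$, so $\Phi$ is convex in $g$. Since $J$ is stochastic, $\|\nabla\Phi\|_1\le\Lambda:=2\sum_ib_i$.

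For $t>0$, convexity makes the map $g\mapsto g+t\nabla\Phi(g)$ injective on the regular points. Its Jacobian determinant is
$$\det\Big(I+\frac th(UJ)^\top\,\nabla^2\Psi\,(UJ)\Big)\ge\Big(\frac th\Big)^kG^2\,\psi\Big(\frac{F-v}{h}\Big).$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Define $\tilde\varphi\ge\varphi$ by replacing each term $g_i^2/2$ in its exponent with $\alpha|g_i|-\alpha^2/2$ whenever $|g_i|>\alpha$. Then $\int\tilde\varphi\le(1+1/n)^n\le e$. Moreover, $\log\tilde\varphi$ is $\alpha$-Lipschitz in the $\ell_1$ norm, so
$$\tilde\varphi(g+t\nabla\Phi(g))\ge e^{-\alpha t\Lambda}\varphi(g).$$
Integrate $\tilde\varphi$ over the image of the map, and take $t=k/(\alpha\Lambda)$. This gives
$$\mathbb E\Big[G^2\,h^{-k}\psi\Big(\frac{F-v}{h}\Big)\Big]\le e\Big(\frac{e\alpha\Lambda}{k}\Big)^k.$$

Finally, integrate over $v\in\Omega$ and let $h\to0$. Whenever $F\in\Omega$, the integral of $h^{-k}\psi((F-v)/h)$ tends to $\operatorname{vol}(Z)\ge1$. Fatou's lemma completes the proof. ∎

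For $U=w_j^\top$, the identity $\delta w_j^\top=w_j^\top J(I-\gamma P^\pi)$ gives $\|J^\top w_j\|_1\ge\delta/2$, and hence $G\ge\delta/(2\sqrt n)$. Lemma 3 then shows that $f_j$ has density at most $Cn\log n$, as used above.

After a suitable normalization of $U$, Lemma 3 costs about $(n/k)^{1/2}$ per dimension. This leads to case (a). In case (b), we also show that $F$ is spread out at constant scale in each dimension (Appendix A). The Cauchy–Schwarz inequality then halves the exponent to $1/4$.

## 7 Related work & Conclusions

Reward identification by task design was studied by Amin and Singh [2016] and Amin, Jiang and Singh [2017]. Their identification algorithms are adaptive binary searches. Our gates use the comparison between a sure outcome and a lottery that appears in the former paper. Kleine Buening et al. [2024] design environments adaptively. Villin et al. [2026] prove transfer guarantees for selecting dynamics when the expert is entropy-regularized, and they also discuss selection in advance. An exactly observed regularized policy reveals real numbers, and two suitable environments can then identify the reward [Cao et al., 2021]. An optimal deterministic policy reveals only $O(n)$ bits, which makes our problem one of quantization.

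In quantization, Boufounos [2012] showed that periodic quantizers overcome the limit in Proposition 1. Our zigzag follows that idea. Here the quantizer must be assembled from states whose rewards are themselves unknown, and this constraint determines the exponent.

The lower bound draws on several known ideas. The polyhedral description of consistent rewards is due to Ng and Russell [2000], and the ellipsoid defined by $H$ is the Dikin ellipsoid of interior-point methods. Hanin and Rolnick [2019] count the regions of random ReLU networks by integrating Jacobians over simultaneous ties. Their argument uses a random bias at every unit, whereas our comparisons have no noise of their own. The map $g+t\nabla\Phi$ comes from the theory of Hessian measures [Colesanti and Hug, 2000]. The shift in Appendix A is a discrete Girsanov argument in the style of Wang [2014].

We have determined the cost of non-adaptive identification, in both $\epsilon$ and $n$, for episodic tasks and for all tasks when $\gamma^2|\mathcal A|<1$. One case remains open. When $\gamma^2|\mathcal A|\ge1$ and tasks may combine cycles with large lotteries, our results only place the exponent for large $n$ between $2/3$ and $4/5$. Extending Lemma 4 to that case would close the gap. Our algorithm also uses random tasks and an exactly optimal human, and we do not know whether a deterministic battery attains the same rate.

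# Appendix

## A Anti-concentration of optimal values

Write (1) as $W=\delta g+T(W)$, where
$$T_s(y)=\delta R(s)+\gamma\max_aP_{s,a}^\top y.$$
We first choose a Euclidean norm in which $T$ has a bounded Lipschitz constant.

If $\gamma^2|\mathcal A|<1$, fix $\nu\in(\gamma^2,1/|\mathcal A|)$. Otherwise let $\nu=1/(2|\mathcal A|)$. Let $\bar P$ be the matrix whose $s$-th row is $\sum_aP_{s,a}^\top$, and define
$$\omega=\sum_{j\ge0}(\nu\bar P^\top)^j\mathbf 1,\qquad D=\operatorname{diag}(\omega),\qquad\|y\|_D^2=y^\top Dy.$$
Then $\omega\ge\mathbf 1$, $\sum_i\omega_i=n/(1-\nu|\mathcal A|)\le Cn$, and $\bar P^\top\omega\le\omega/\nu$. By Jensen's inequality,
$$\|T(y)-T(y')\|_D^2\le\gamma^2\sum_{s,i}\omega_s\bar P_{si}(y_i-y_i')^2\le\kappa^2\|y-y'\|_D^2,\qquad\kappa=\frac{\gamma}{\sqrt\nu}. \tag{8}$$
The same bound holds for each linear map $\gamma P^\pi$. Note that $\kappa<1$ when $\gamma^2|\mathcal A|<1$.

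Call $U$ *normalized* if $UD^{-1}U^\top=I_k$. In that case the matrix $V=D^{-1}U^\top$ satisfies
$$UV=I_k,\qquad\|Vu\|_2\le\|Vu\|_D=\|u\|_2. \tag{9}$$

**Lemma 4.** *Suppose that the task is episodic or that $\gamma^2|\mathcal A|<1$. Let $U$ be normalized, let $\Omega\subset\mathbb R^k$ be open, and let $q\ge1$. If $p:=\Pr(F\in\Omega)>e^{-kq}$, then $p\le(C\sqrt q)^k\operatorname{vol}(\Omega)$.*

*Proof.* **The case $\gamma^2|\mathcal A|<1$.** Fix $g$, and take $u,u'\in\mathbb R^k$. Let $y=W(g+Vu)$ and $y'=W(g+Vu')$. Then
$$\delta V(u-u')=(y-y')-(T(y)-T(y')).$$
Since $U^\top=DV$, equations (8) and (9) give
$$(Uy-Uy')^\top(u-u')\ge\frac{1-\kappa}{\delta}\|y-y'\|_D^2\ge\frac{(1-\kappa)\delta}{(1+\kappa)^2}\|u-u'\|_2^2.$$
So $u\mapsto F(g+Vu)$ is injective with a $C$-Lipschitz inverse. The preimage of $\Omega$ under this map has volume at most $C^k\operatorname{vol}(\Omega)$.

Now decompose the Gaussian vector as $g=g^\perp+Vu$, where $g^\perp$ is orthogonal to the range of $V$. The vector $u$ is Gaussian and independent of $g^\perp$, with covariance $(V^\top V)^{-1}\succeq I$. Its density is therefore at most $1$. Conditioning on $g^\perp$ gives $p\le C^k\operatorname{vol}(\Omega)$.

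**The episodic case.** Fix $u$ with $\|u\|_2^2\le k/q$, and define
$$\zeta(g)=\frac1\delta\Big(Vu-T\big(W(g)+Vu\big)+T\big(W(g)\big)\Big).$$
Then $W(g+\zeta)=W(g)+Vu$, so $F(g+\zeta)=F(g)+u$. By (8) and (9), $\|\zeta\|_2^2\le Ck/q$.

Order the states as in Definition 2. If $s$ is absorbing, then $\zeta_s$ is constant. Otherwise $\zeta_s$ depends only on the coordinates of $g$ that precede $s$. Hence, under the probability measure with relative density $\exp(-\zeta^\top g-\|\zeta\|_2^2/2)$, the vector $g+\zeta$ is standard Gaussian. This follows by conditioning on one coordinate at a time. Consequently,
$$\Pr(F\in\Omega+u)=\mathbb E\big[e^{-\zeta^\top g-\|\zeta\|_2^2/2}\,\mathbb I(F\in\Omega)\big]. \tag{10}$$

The same conditioning gives $\mathbb E\exp(q\zeta^\top g-q^2\|\zeta\|_2^2/2)=1$, so $\mathbb Ee^{q\zeta^\top g}\le e^{Ckq}$. By Jensen's inequality,
$$q\,\mathbb E[\zeta^\top g\mid F\in\Omega]\le\log\big(e^{Ckq}/p\big)\le(C+1)kq.$$
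Applying Jensen's inequality to (10), conditionally on $F\in\Omega$, now yields
$$\Pr(F\in\Omega+u)\ge pe^{-Ck}.$$

The ball of admissible $u$ has volume at least $q^{-k/2}$. Therefore
$$\operatorname{vol}(\Omega)=\int_{\mathbb R^k}\Pr(F\in\Omega+u)\,du\ge p\,e^{-Ck}q^{-k/2}.\qquad∎$$

## B Proof of Lemma 2

For an invertible $k\times k$ matrix $X$, replacing $(U,\Omega)$ by $(XU,X\Omega)$ preserves the event $F\in\Omega$. It multiplies both sides of the claimed inequality by $|\det X|$. We may therefore choose any basis for the row space of $U$.

For cases (a) and (b), take $U$ to be normalized. Then $\sum_i\|U_i\|_2^2/\omega_i=k$, so the Cauchy–Schwarz inequality gives $\sum_i\|U_i\|_2\le C\sqrt{nk}$. Lemma 3 yields
$$\mathbb E\big[G^2\,\mathbb I(F\in\Omega)\big]\le\big(Cq\sqrt{n/k}\big)^k\operatorname{vol}(\Omega). \tag{11}$$

**Case (a).** The matrix $UJ$ has the right inverse $\delta^{-1}(I-\gamma P^\pi)V$. By (8) and (9), this has operator norm at most $(1+\kappa)/\delta$. Hence $G\ge C^{-k}$, so $G\le C^kG^2$. Equation (11) gives the claim with $\beta=1/2$.

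**Case (b).** By the Cauchy–Schwarz inequality, Lemma 4 and (11),
$$\mathbb E[G\,\mathbb I(F\in\Omega)]\le\sqrt{\Pr(F\in\Omega)\;\mathbb E[G^2\,\mathbb I(F\in\Omega)]}\le\big(Cq\,(n/k)^{1/4}\big)^k\operatorname{vol}(\Omega).$$

**Case (c).** Take the rows of $U$ to be orthonormal. They are supported on a common set $B$ of at most $2bk$ states, so $\sum_i\|U_i\|_2\le\sqrt{|B|k}\le Ck$. Lemma 3 gives
$$\mathbb E[G^2\,\mathbb I(F\in\Omega)]\le(Cq)^k\operatorname{vol}(\Omega).$$
It remains to show that $G\ge C^{-k}$.

Let $J_{BB}$ be the principal submatrix of $J$ on $B$. The Schur complement formula gives $\delta J_{BB}^{-1}=I-Q$, where $Q$ is the substochastic matrix of discounted first-return probabilities to $B$. Thus
$$\|J_{BB}^{-1}\|_{\rm F}^2\le4|B|/\delta^2\le Ck.$$
Let $U_B$ consist of the columns of $U$ indexed by $B$. Padding $J_{BB}^{-1}U_B^\top$ with zero rows gives a right inverse of $UJ$ whose squared Frobenius norm is at most $Ck$. The singular values $s_1,\dots,s_k$ of $UJ$ therefore satisfy $\sum_is_i^{-2}\le Ck$. By the inequality of arithmetic and geometric means, $G=\prod_is_i\ge C^{-k}$. This gives the claim with $\beta=0$. ∎
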